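# Converting Comparisons into Ratings for Preference Learning: A Dimension-Free Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise comparison carries at most one bit, yet known estimation rates for preference learning match those of linear regression. We show that, in the Bradley–Terry–Luce model with bounded features and parameters, the two problems are equivalent up to a constant factor in the noise level. An efficient online procedure turns each comparison into a real number. The whole resulting transcript is within total variation $O(b/s)$ of linear regression with Gaussian noise level $s$, where $b$ is the normalized radius of the parameter space. The bound does not depend on the dimension, the sample size or the design, which may be adaptive, and its order is optimal. We also convert ratings into comparisons. It follows that preference learning and regression have the same minimax rates at constant confidence, design by design, for estimation, policy learning and regret. This holds with or without sparsity, and with or without a polynomial-time constraint.

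## 1. Introduction

### 1.1 Motivation

Yao, He and Gastpar (2025) study the estimation of a $k$-sparse linear reward in $\mathbb R^d$ from $n$ comparisons. They fix the parameter radius $B$, the feature diameter $L$ and the temperature $\sigma$, allow $d\gg n$, and obtain the error bound $O(k\log(d/k)/n)$. They observe that this is the order found in compressed sensing, even though each label is a single bit. They leave open the optimality of the resulting policies.

Their observation raises a broader question. *Does the match depend on the choice of loss, or can comparisons do everything that real-valued measurements can?*

The obvious conversions fail. If a bit with mean $F(u)$ is randomized on its own, the output law is affine in $F(u)$. The Gaussian law $\mathcal N(u,s^2)$ is not, so errors accumulate over the rounds. Linearizing around a pilot estimate leaves an error that depends on the pilot's accuracy. Labeling the same pair repeatedly would help, but a given dataset does not allow it.

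### 1.2 Contribution

We answer the question for the Bradley–Terry–Luce (BTL) model, with one label per pair. Let $b=BL/\sigma$.

- **Optimal conversion.** Comparisons simulate Gaussian ratings with error $O(b/s)$, for every $n$, every $d$ and every adaptive design. A matching lower bound holds.
- **Replication.** One label per pair suffices to simulate occasional requests for many independent labels of the same pair. The total error stays bounded as $n$ grows. This is the main technical step.
- **Equivalence.** Together with a converse conversion, these results transfer algorithms, statistical lower bounds and hardness results between the two models.
- **Sparse policy learning.** The minimax policy suboptimality has the same order as with observed rewards. We also give an explicit guarantee that adapts to unknown sparsity.

**Table 1.** Total variation error of the whole transcript. Constants depend only on the range $U$ of the logits.

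| Conversion | Error | |
|---|---|---|
| Comparisons to ratings with noise $s$ | $\Theta(\min\{1,b/s\})$ | Theorems 3.1 and 3.3 |
| Ratings with noise $s$ to comparisons | $O(bs)$ | Theorem 3.4 |
| One label to a random number $N$ of labels | $O(b\sqrt{\mathbb EN^6})$ | Theorem 3.2 |

## 2. Preliminaries

### 2.1 Problem Formulation

The feature space $\mathcal D\subset\mathbb R^d$ has diameter at most $L$. The reward of $x$ is $\langle\theta,x\rangle$, where $\theta$ belongs to
$$\Theta=\{\theta:\ \|\theta\|_2\le B,\ \ |\langle\theta,x-x'\rangle|\le U\sigma\ \text{ for all }x,x'\in\mathcal D\}.$$
Taking $U=b$ gives the full ball used by Yao et al. (2025). We assume $b,U\ge1$, enlarging them if necessary.

In round $t\le n$, a pair $x_{0,t},x_{1,t}\in\mathcal D$ is presented. Put $u_t=\langle\theta,x_{0,t}-x_{1,t}\rangle/\sigma$ and $F(u)=1/(1+e^{-u})$. We consider three kinds of response.

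- **Comparison:** a bit with law $\mathrm{Ber}(F(u_t))$, where $1$ means that $x_{0,t}$ is preferred.
- **Rating with noise $s$:** a number with law $\mathcal N(u_t,s^2)$.
- **Replicated comparison:** an integer $N_t\ge0$, drawn independently from the law of a given variable $N$, together with $N_t$ independent $\mathrm{Ber}(F(u_t))$ bits.

**Learners.** In each round a learner draws a fresh random seed. It then chooses the pair as a function of its seeds and the earlier responses. The *transcript* consists of all seeds, pairs and responses.

**Converters.** A converter sits between a source of responses and a learner. It keeps a private state and knows neither $\theta$ nor the learner. In each round it receives the pair and one source response, and returns one response of the target kind.

**Performance measure.** Let $P$ be the law of the learner's transcript behind the converter, and $Q$ its law under true target responses. The *KL error* and *TV error* are the suprema of $\mathrm{KL}(P\|Q)$ and $\mathrm{TV}(P,Q)$ over all learners and all $\theta\in\Theta$. Running times count real arithmetic operations and draws from one-dimensional laws.

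### 2.2 Conversion and RLHF

A fixed design is a learner that ignores its responses. Random prompts can be included in the seeds. If each generated answer is compared with a reference answer, the rating model is a linear contextual bandit. Thus the definitions cover both offline reward modeling and online reinforcement learning from human feedback (RLHF).

## 3. Theoretical Foundations of Feedback Conversion

Section 3.1 gives the lower bound, Section 3.2 constructs the converters, and Section 3.3 derives the consequences. Proofs are in Appendix B. Throughout, $C_U\ge1$ denotes a constant depending only on $U$.

### 3.1 Lower Bound

**Theorem 3.1 (Lower bound).** *Let $n,d\ge\lfloor b^2\rfloor$. There are a feature space and a fixed design on which every converter from comparisons to ratings with noise $s$ has TV error at least $c\min\{1,b/s\}$, where $c>0$ is universal. This holds even if the converter sees all the comparisons before answering.*

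The example has logits in $[-1,1]$. So bounded logits alone do not suffice for an equivalence, and the dependence on $b$ is necessary.

### 3.2 Upper Bounds

#### 3.2.1 Replicating a Comparison

Let $z_t=(x_{0,t}-x_{1,t})/L$, and define
$$x_t=\big(z_t,\sqrt{1-\|z_t\|_2^2}\big),\qquad \vartheta=(L\theta/\sigma,\,0).$$
Then $\|x_t\|_2=1$, $\|\vartheta\|_2\le b$ and $u_t=\langle\vartheta,x_t\rangle$.

A *register* is a vector $G\in\mathbb R^{d+1}$. An *exchange* in round $t$ takes a register and a response and returns a new response. It changes only the projection $W=\langle G,x_t\rangle$ of the register, to a value $W'$.

- **With a bit $y$:** return $y'\sim\mathrm{Ber}(F(W+y-\tfrac12))$, and set $W'=W+y-y'$.
- **With a rating $z$ of noise $s$:** draw $\xi\sim\mathcal N(0,1+s^2)$, set $W'=(s^2W+z-\xi)/(1+s^2)$, and return $z'=W'+\xi$.

> **The exchanger.** Start with independent registers $G_1,\dots,G_M\sim\mathcal N(0,I)$. In round $t$:
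>
> 1. *Upward pass.* Exchange the source response with $G_1$, the result with $G_2$, and so on. Discard the response returned by $G_M$.
> 2. *Downward pass.* Draw $N_t$ and a string of $N_t$ fair bits. Exchange these bits in order with $G_M$, the returned bits with $G_{M-1}$, and so on.
> 3. Output $N_t$ and the string returned by $G_1$.

An exchange preserves the joint law of an $\mathcal N(\vartheta,I)$ register and an independent true response. Errors enter through the initial registers and the fair bits. When the upward stream is the stronger one, it carries these errors out at the top, as in a counter-current heat exchanger.

**Theorem 3.2 (Replication).** *Let $\gamma=F'(U)/36$ if the source gives comparisons, and $\gamma=s^{-2}$ if it gives ratings with noise $s$. Let $\beta=c_1U\,\mathbb EN^6$, where $c_1$ is a suitable universal constant. If $\beta\le\gamma/2$ and $M^3\ge8n\gamma$, then the exchanger produces replicated comparisons with KL error at most $\beta b^2/\gamma$.*

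#### 3.2.2 Comparisons and Ratings

A random number of replicated labels can be turned exactly into a Gaussian rating. This leads to the main result.

**Theorem 3.3 (Comparisons to ratings).** *For every $s\ge C_U$, there is a converter from comparisons to ratings with noise $s$ such that*
$$\text{KL error}\le\frac{C_U^2b^2}{s^2},\qquad \text{TV error}\le\frac{C_Ub}{s}.$$
*Its expected time per round is $O(dn^{1/3})$, with a constant depending only on $U$.*

By Theorem 3.1, this is optimal in both $b$ and $s$.

**Theorem 3.4 (Ratings to comparisons).** *For every $s\le1/C_U$, there is a converter from ratings with noise $s$ to comparisons with TV error at most $C_Ubs$. Its time per round is $O(d(n/s^2)^{1/3})$.*

### 3.3 Consequences for Sparse Preference Learning

Let $\mathcal T\subset\Theta$ be star-shaped about $0$. An example is the set of $k$-sparse elements of $\Theta$. Fix a design, or more generally any restriction on the available pairs that does not involve the responses. Fix a loss of one of two types:

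- $\|\hat\theta-\theta\|$ for any seminorm;
- a function of $\theta$, the seeds, the pairs and a final decision that is positively homogeneous of degree one in $\theta$, such as policy suboptimality or cumulative regret.

Let $\mathfrak M_\alpha$ be the infimum of all $r$ for which some learner has $\mathbb P_\theta(\text{loss}>r)\le\alpha$ for every $\theta\in\mathcal T$. The superscripts "cmp" and "rat" refer to comparisons and to ratings with noise $1$.

**Corollary 3.5 (Equivalence for every design).** *Whenever $0<\delta<\alpha<1-\delta$,*
$$\frac{\delta}{C_Ub}\,\mathfrak M^{\rm rat}_{\alpha+\delta}\ \le\ \mathfrak M^{\rm cmp}_{\alpha}\ \le\ \frac{C_Ub}{\delta}\,\mathfrak M^{\rm rat}_{\alpha-\delta}.$$
*The reductions behind both inequalities preserve expected polynomial running time.*

No logarithmic factor is lost, and no condition is placed on the Gram matrix. For example, the efficient algorithm of Chandrasekaran et al. (2025) for arbitrary designs and random supports now applies to comparisons.

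**Remark 3.1.** We do not use the per-design lower bound of Yao et al. (2025, Theorem 3.1). The packing vectors in its proof are rotated by the eigenvectors of the Gram matrix and need not be sparse. Corollary 3.5 instead imports regression lower bounds for the same design and parameter set.

Corollary 3.5 reduces the optimality question for policies to its counterpart with observed rewards. We also record an explicit bound. Fix a design matrix $X$ with rows $x_{0,t}-x_{1,t}$, and let $\Sigma=X^\top X/n$. Let $\Pi$ be a finite policy class containing a reference policy. Write $v_\pi$ for the mean feature of $\pi$ minus that of the reference, and $J(\pi)=\langle\theta,v_\pi\rangle$. Put $\|v\|_{\Sigma^\dagger}=(v^\top\Sigma^\dagger v)^{1/2}$ on the range of $\Sigma$, and $\infty$ elsewhere.

**Corollary 3.6 (Policy learning with unknown sparsity).** *For $\delta\in(0,1)$, there is a learner, not given $k\ge1$, with the following guarantee for every $k$-sparse $\theta\in\Theta$. With probability at least $1-\delta$, its output $\hat\pi$ satisfies, for all $\pi\in\Pi$,*
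$$J(\pi)-J(\hat\pi)\le\frac{C_Ub\sigma}{\delta}\,\|v_\pi\|_{\Sigma^\dagger}\sqrt{\frac{\min\{k\log(ed/k),\ \log|\Pi|\}+\log(2/\delta)}{n}}.$$

This learner uses exhaustive sparse least squares and is not claimed to be efficient.

## 4. Related Works

Shah et al. (2016) compare ordinal and cardinal measurements through their estimation rates. Zhu et al. (2023) analyze linear rewards and pessimistic policies, and Yao et al. (2025) treat sparse rewards. Those results concern particular losses. Corollary 3.6 uses the pessimism principle as in Zhu et al. (2023).

Ailon et al. (2014) reduce dueling bandits to cardinal bandits. The closest reduction in RLHF is that of Wang et al. (2023). It supplies $\varepsilon$-accurate rewards to a robust learner by querying pairs repeatedly, using $\tilde O(d^2/\varepsilon^2)$ comparisons for linear rewards. It covers more general links and reward classes. Ours uses one label per pair, reproduces the law of the data, and has an error independent of $d$.

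For a fixed design, our TV error bounds the deficiency of Le Cam (1964). Grama and Nussbaum (1998) prove asymptotic equivalence for generalized linear models with a smooth regression function. Their result loses no information, whereas ours loses a constant factor and is nonasymptotic. Ma and Wu (2015) and Brennan et al. (2018) convert Bernoulli to Gaussian data when the parameter takes two values. Lou et al. (2024, 2025) give entrywise reductions from continuous location families. Theorem 3.2 is related in spirit to sample amplification (Axelrod et al., 2020). We know of no earlier dimension-free conversion between these two regression models.

Several ingredients are borrowed. The bit exchange is a form of Barker's (1965) update, which Sanborn and Griffiths (2007) connected with human choices. Controlling a hierarchy of marginal entropies follows an idea of Lacker (2023). Lemma B.3 is a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005). Its rejection step uses the Poisson device of Beskos et al. (2006) and Dughmi et al. (2017).

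## 5. Conclusion and Future Work

For bounded linear rewards, BTL comparisons and Gaussian ratings can be converted into each other online, in any dimension, at a constant cost in noise. Three limitations remain. The bit exchange relies on the logistic link, so the Thurstone–Mosteller model is not covered. The conversion error is additive, so exponentially small failure probabilities do not transfer at constant cost. Finally, we have not optimized $C_U$.

## Appendix A. Notation and Standard Facts

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. We use data processing and joint convexity for both $\mathrm{KL}$ and $H^2$, the chain rule for $\mathrm{KL}$, Pinsker's inequality, and the following facts.

**(F1)** $H^2\le\mathrm{KL}$. If $dP/dQ\le e^m$, then $\mathrm{KL}(P\|Q)\le(2+m)H^2(P,Q)$ (Birgé and Massart, 1998).

**(F2)** If any two rows of a stochastic matrix $T$ are within total variation $\kappa$, then $H^2(PT,QT)\le\kappa H^2(P,Q)$ (Cohen et al., 1993).

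**(F3)** For every law $\mu$ on $\mathbb R$,
$$\mathrm{KL}\big(\mu*\mathcal N(0,v')\,\|\,\mathcal N(u,v+v')\big)\le\frac{v}{v+v'}\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(u,v)\big).$$
This is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5).

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

Let $k=\lfloor b^2\rfloor$ and $\mathcal D=\{\pm\frac L2e_j:j\le k\}$. In round $t\le k$, compare $\frac L2e_t$ with $-\frac L2e_t$. In later rounds, compare an item with itself. Every vector $(u_1,\dots,u_k)\in[-1,1]^k$ arises from some $\theta\in\Theta$.

Put $q=\tanh(\frac14)/(\tanh(\frac12)+\tanh(\frac14))$. Since $\tanh(\frac12)<2\tanh(\frac14)$, we have $q>1/3$. Under a first prior, let $u_1,\dots,u_k$ be independent, equal to $1$ with probability $q$ and to $-\frac12$ otherwise. Then
$$\mathbb EF(u_t)=\tfrac12,\qquad \mathbb Eu_t=m_0:=\tfrac{3q-1}2>0.$$
The second prior negates all the $u_t$. Under both priors the comparisons are independent fair bits, so a converter has the same output law under both.

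Let $r=\sqrt k/s$. For ratings $Z_t$, let $\psi=\sin\big(\sum_{t\le k}Z_t/(s\sqrt k)\big)$. With true ratings, the first prior gives
$$\mathbb E\psi=e^{-1/2}\,\mathbb E\sin\Big(\frac rk\sum_{t\le k}u_t\Big)\ge e^{-1/2}\Big(m_0r-\frac{r^3}6\Big),$$
and the second gives the opposite value. Hence, if $r^2\le3m_0$, the TV error is at least $e^{-1/2}m_0r/4$ for some $\theta$.

For larger $r$, add independent Gaussian noise to the outputs until $r^2=3m_0$. This cannot increase the TV error. Since $k\ge b^2/2$, the theorem follows. ∎

### B.2 Proof of Theorem 3.2

We need two lemmas, proved in B.6 and B.7.

**Lemma B.1 (Dissipation).** *Let $|u|\le U$. Denote by $\mu$ the joint law of $W$ and the incoming response, and by $\mu'$ the law of $W'$.*

*(a) Let $\eta=\mathrm{Ber}(F(u))$, and let $\nu(w)\propto e^{-(w-u)^2/2}$ be a law on a coset of $\mathbb Z$. The bit exchange preserves $\nu\otimes\eta$. If $W$ is supported on that coset, then*
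$$\mathrm{KL}(\mu\|\nu\otimes\eta)\ge\mathrm{KL}(\mu'\|\nu)+\tfrac{F'(U)}{36}H^2(\mu',\nu).$$

*(b) The rating exchange preserves $\mathcal N(u,1)\otimes\mathcal N(u,s^2)$, and*
$$\mathrm{KL}\big(\mu\|\mathcal N(u,1)\otimes\mathcal N(u,s^2)\big)\ge(1+s^{-2})\,\mathrm{KL}(\mu'\|\mathcal N(u,1)).$$

For fixed $N\ge1$, let $T_w$ be the stochastic matrix on $\{0,1\}^N$ that passes a string through one register with initial projection $w$.

**Lemma B.2 (Forgetting).** *For $m\ge0$ and any $w_1,\dots,w_m$, any two rows of $T_{w_1}\cdots T_{w_m}$ are within total variation $\kappa_m=\min\{1,2^{2N-m}\}$.*

**Setup.** Fix a learner and $\theta$. Let $\mathcal H$ be the transcript so far, including the current pair once it is chosen. We compare the actual process with a *reference law*, under which:

- $\mathcal H$ is generated by true replicated comparisons;
- the registers are independent $\mathcal N(\vartheta,I)$ vectors, independent of $\mathcal H$;
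- given these, any responses in transit are independent true responses to the current pair.

In the current round, write $u=u_t$, $\eta=\mathrm{Ber}(F(u))$ and $R(G)=(G-Wx_t,\ W\bmod1)$. Under the reference law, the conditional law of $W$ given $\mathcal H$ and $R(G)$ is the law $\nu$ of Lemma B.1(a). A bit exchange leaves $R(G)$ unchanged. By Lemma B.1, every exchange therefore preserves the reference law.

For $0\le\ell\le M$, let $K_\ell$ be the KL divergence of the actual law of $(\mathcal H,G_1,\dots,G_\ell)$ from its reference law. Initially $K_\ell=\ell\|\vartheta\|_2^2/2$. Appending a seed and a pair does not change $K_\ell$. Our goal is to bound the final value of $K_0$.

Primes denote values after the upward pass. Put
$$\mathcal F_\ell=(\mathcal H,G_1',\dots,G_\ell'),\qquad \mathcal C_\ell=(\mathcal F_{\ell-1},R(G_\ell')).$$
Let $\mu_\ell$ and $\nu_\ell$ be the actual and reference laws of $W_\ell'$ given $\mathcal C_\ell$. Define $A_\ell=\mathbb EH^2(\mu_\ell,\nu_\ell)$ for $1\le \ell\le M$, and $A_{M+1}=2$. All expectations are under the actual law.

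**Step 1: the upward pass.** Clearly $K_0'=K_0$. We claim that
$$K_\ell'\le K_\ell-\gamma A_\ell\qquad(1\le\ell\le M).\tag{1}$$
Given the past, the source response has its reference law, so adjoining it leaves $K_\ell$ unchanged. The first $\ell-1$ exchanges cannot increase the divergence. Thus $\mathcal F_{\ell-1}$, $G_\ell$ and the response arriving at $G_\ell$ jointly have divergence at most $K_\ell$.

For a bit, condition on $\mathcal C_\ell$, which this exchange does not alter. The chain rule and Lemma B.1(a) give (1).

For a rating, condition on $\mathcal F_{\ell-1}$ and $G_\ell-W_\ell x_t$. By Lemma B.1(b), $K_\ell-K_\ell'$ is at least $s^{-2}$ times the expected conditional divergence of $W_\ell'$. Conditioning further on $W_\ell'\bmod1$, the chain rule and (F1) show that this expected divergence is at least $A_\ell$.

**Step 2: the downward pass.** Let $Y_{\ell+1}$ be the string returned by register $\ell+1$, with $Y_{M+1}$ the fair string. Set
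$$I_\ell=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_{\ell+1}\mid\mathcal F_\ell,N_t)\,\big\|\,\eta^{\otimes N_t}\big).$$
The divergence of $(\mathcal F_\ell,N_t,Y_{\ell+1})$ is $K_\ell'+I_\ell$. The remaining exchanges involve only these variables and preserve the reference law. Hence, at the end of the round,
$$K_\ell^{\rm new}\le K_\ell'+I_\ell\qquad(0\le\ell\le M).\tag{2}$$

**Step 3: bounding $I_\ell$.** Let $a_\ell=(\ell+1)^{-3}$. We claim that
$$\sum_{\ell=0}^Ma_\ell I_\ell\le\beta\sum_{j=1}^{M+1}a_jA_j.\tag{3}$$
The count $N_t$ is independent of $\mathcal F_M$, and the value $0$ contributes nothing. So condition on $N_t=N\ge1$, and fix $\ell$. Write $T_j=T_{W_j'}$, and define laws on strings by
$$\rho_j=\mathbb E[\eta^{\otimes N}T_jT_{j-1}\cdots T_{\ell+1}\mid\mathcal F_\ell]\qquad(\ell\le j\le M).$$
Define $\rho_{M+1}$ like $\rho_M$, with the uniform law in place of $\eta^{\otimes N}$. Then $\rho_\ell=\eta^{\otimes N}$, and $\rho_{M+1}$ is the actual conditional law of $Y_{\ell+1}$.

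For $\ell<j\le M$, condition on $\mathcal C_j$. This fixes $T_{j-1}\cdots T_{\ell+1}$. By invariance, $\int\eta^{\otimes N}T_w\,\nu_j(dw)=\eta^{\otimes N}$, so data processing gives
$$H^2\Big(\int\eta^{\otimes N}T_w\,\mu_j(dw),\ \eta^{\otimes N}\Big)\le H^2(\mu_j,\nu_j).$$
Apply the remaining $j-\ell-1$ matrices. Then (F2), Lemma B.2 and joint convexity yield
$$\mathbb EH^2(\rho_j,\rho_{j-1})\le\kappa_{j-\ell-1}A_j.$$
The same bound holds for $j=M+1$, by conditioning on $\mathcal F_M$ and using $H^2\le2$.

Now $\sum_m\sqrt{\kappa_m}\le6N$. The triangle, Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb EH^2(\rho_{M+1},\rho_\ell)\le\Big(\sum_{j>\ell}\sqrt{\kappa_{j-\ell-1}A_j}\Big)^2\le6N\sum_{j>\ell}\sqrt{\kappa_{j-\ell-1}}\,A_j.$$
Every string has $\eta^{\otimes N}$-mass at least $e^{-(U+1)N}$. By (F1), the corresponding expected KL divergence is at most $4UN$ times this quantity.

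Finally, $a_\ell\le(j-\ell+1)^3a_j$, and $\sum_m(m+2)^3\sqrt{\kappa_m}=O(N^4)$. Multiplying by $a_\ell$, summing over $\ell$ and averaging over $N$ proves (3) for a universal $c_1$. In particular, all the $K_\ell$ remain finite.

**Step 4: summing over rounds.** Let $\Psi=\sum_{\ell=0}^Ma_\ell K_\ell$, and let $D_t$ be the value of $\sum_{j=1}^Ma_jA_j$ in round $t$. Initially
$$\Psi\le\frac{b^2}2\sum_{\ell\ge0}\frac{\ell}{(\ell+1)^3}\le\frac{b^2}4.$$
By (1)–(3) and $\beta\le\gamma/2$,
$$\Psi^{\rm new}\le\Psi-\frac\gamma2D_t+\gamma a_{M+1}.$$
Since $\Psi\ge0$, it follows that $\sum_tD_t\le b^2/(2\gamma)+2na_{M+1}$.

By (2) and (3), $K_0$ grows by at most $\beta(D_t+2a_{M+1})$ in round $t$. Its final value is therefore at most
$$\beta\Big(\frac{b^2}{2\gamma}+4na_{M+1}\Big)\le\frac{\beta b^2}\gamma,$$
where we used $M^3\ge8n\gamma$ and $b\ge1$. ∎

### B.3 Proofs of Theorems 3.3 and 3.4

The next lemma is proved in B.8.

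**Lemma B.3 (Exact Gaussian factory).** *For every $U$ and $\varepsilon>0$, there are $s_0<\infty$ and a randomized procedure with the following properties. Before seeing any data, it draws a count $N$ with $\mathbb EN^6\le\varepsilon$. Given $N$ independent $\mathrm{Ber}(F(u))$ bits, where $|u|\le U$, its output has law exactly $\mathcal N(u,s_0^2)$.*

*Proof of Theorem 3.3.* Take $\gamma=F'(U)/36$, $\varepsilon=\gamma/(2c_1U)$ and $M=\lceil n^{1/3}\rceil$. Then $s_0$ depends only on $U$. Let $s\ge s_0$.

In each round, let the factory draw $N_t$, and feed it the exchanger's string. Call its output $Z_t^0$. Return $Z_t$, equal to $Z_t^0$ plus independent $\mathcal N(0,s^2-s_0^2)$ noise.

The exchanger sees the factory's randomness only through $N_t$. Thus $Z_t^0$ is distributed as the output of a fixed Markov kernel applied to $N_t$ and the string. A rating learner combined with this postprocessing is a learner for replicated comparisons. We count the postprocessing randomness of each round as part of the next seed.

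Let $\mathcal H_t$ be the transcript of this combined learner just before response $t$. Let $e_t$ be the expected divergence of $N_t$ and the string from their target law, given $\mathcal H_t$. Theorem 3.2 and the chain rule give $\sum_te_t\le b^2/2$. By Lemma B.3, data processing and (F3),
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_t\mid\mathcal H_t)\,\|\,\mathcal N(u_t,s^2)\big)\le\frac{s_0^2}{s^2}\,e_t.$$
The rating learner's own history is a function of $\mathcal H_t$ and determines $u_t$. By convexity, the same bound holds when we condition on that history.

Summing over $t$ bounds the KL error by $s_0^2b^2/(2s^2)$, and Pinsker's inequality gives the TV bound. A round needs $M$ inner products, $M$ vector updates and $M(1+N_t)$ scalar exchanges. The factory takes constant expected time. ∎

*Proof of Theorem 3.4.* Apply Theorem 3.2 with $N\equiv1$, $\gamma=s^{-2}$ and $M=\lceil2(n/s^2)^{1/3}\rceil$. If $s^2\le1/(2c_1U)$, the KL error is at most $c_1Ub^2s^2$. Pinsker's inequality finishes the proof. ∎

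### B.4 Proof of Corollary 3.5

Write $\mathfrak M^{\rm rat}_\alpha(s)$ for the minimax value at noise $s$. For $\lambda\ge1$, dividing ratings with noise $\lambda s$ by $\lambda$ gives ratings with noise $s$ for the parameter $\theta/\lambda\in\mathcal T$. For either type of loss, this gives
$$\mathfrak M^{\rm rat}_\alpha(\lambda s)\le\lambda\,\mathfrak M^{\rm rat}_\alpha(s).$$
Take $\lambda=C_Ub/\delta$. Placing a learner behind the appropriate converter changes every probability by at most $\delta$. Hence
$$\mathfrak M^{\rm cmp}_\alpha\le\mathfrak M^{\rm rat}_{\alpha-\delta}(\lambda)\le\lambda\,\mathfrak M^{\rm rat}_{\alpha-\delta}(1),\qquad \mathfrak M^{\rm rat}_{\alpha+\delta}(1)\le\lambda\,\mathfrak M^{\rm rat}_{\alpha+\delta}(1/\lambda)\le\lambda\,\mathfrak M^{\rm cmp}_\alpha.\qquad∎$$

### B.5 Proof of Corollary 3.6

Apply Theorem 3.3 with $s=2C_Ub/\delta$. At a cost of $\delta/2$ in probability, we may assume true ratings. Multiply them by $\sigma$, then add and subtract an independent $\mathcal N(0,\sigma^2s^2I)$ vector. This gives two independent samples from $\mathcal N(X\theta,\tau^2I)$, where $\tau=\sqrt2\sigma s$.

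Put $c(\pi)=\tau\|v_\pi\|_{\Sigma^\dagger}/\sqrt n$, and discard the policies with $c(\pi)=\infty$. For a large universal $C$, let
$$r_0=C\sqrt{\log(2|\Pi|/\delta)},\qquad r_j=C\sqrt{j\log(ed/j)+\log(2/\delta)}\quad(1\le j\le d).$$
On the first sample, let $\hat\theta_0$ be a least squares estimate, and let $\hat\theta_j$ be a $j$-sparse least squares estimate for $j\ge1$. Let $\pi_j$ maximize $\langle v_\pi,\hat\theta_j\rangle-3r_jc(\pi)$. On the second sample, compute a least squares estimate $\tilde\theta$. Output the $\pi_j$ that maximizes $\langle v_{\pi_j},\tilde\theta\rangle-r_jc(\pi_j)$.

With probability at least $1-\delta/2$, both of the following hold:

- $|\langle v_\pi,\hat\theta_j-\theta\rangle|\le r_jc(\pi)$ for all $\pi$ and $j\in\{0,k\}$;
- $|\langle v_{\pi_j},\tilde\theta-\theta\rangle|\le r_jc(\pi_j)$ for all $j$.

For $j=k$, the first statement follows from Cauchy–Schwarz and the bound $\|X(\hat\theta_k-\theta)\|_2\le\tau r_k$. That bound holds for every design with probability at least $1-\delta/6$ (Rigollet and Hütter, 2023, Chapter 2). The other statements are Gaussian union bounds.

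Therefore, for $j\in\{0,k\}$ and every $\pi$,
$$J(\hat\pi)\ge J(\pi_j)-2r_jc(\pi_j)\ge\langle v_{\pi_j},\hat\theta_j\rangle-3r_jc(\pi_j)\ge J(\pi)-4r_jc(\pi).\qquad∎$$

### B.6 Proof of Lemma B.1

(a) Let $S=W+y$. Under $\nu\otimes\eta$, the odds of $y=1$ given $S$ are
$$e^u\,\nu(S-1)/\nu(S)=e^{S-1/2}.$$
So the exchange resamples $(W,y)$ from its conditional law given $S$. This proves invariance.

Let $g$ be the density of $S$ under $\mu$ relative to its law under $\nu\otimes\eta$. After the exchange, $(W',y')$ has density $g(w+y)$ relative to $\nu\otimes\eta$. Put $f=\sqrt g$, $p=F(u)$ and
$$\mathcal E=\sum_w\nu(w)\big(f(w+1)-f(w)\big)^2.$$
Any probability density $h$ satisfies $\mathbb E\,h\log h\ge2(1-\mathbb E\sqrt h)\ge\mathrm{Var}\sqrt h$. Apply this to the conditional density of $y'$ given $W'$. Data processing and the chain rule then give
$$\mathrm{KL}(\mu\|\nu\otimes\eta)\ge\mathrm{KL}(\mu'\|\nu)+p(1-p)\,\mathcal E.$$
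Since $p(1-p)\ge F'(U)$, it remains to show that $H^2(\mu',\nu)\le36\mathcal E$.

Let $w_0$ be a point of the coset nearest to $u$. The masses decrease away from $w_0$, and $\nu(w_0\pm(j+1))\le e^{-1}\nu(w_0\pm j)$ for $j\ge1$. Let $\Delta_i$ be the $i$-th increment of $f$ on one side of $w_0$. By Cauchy–Schwarz,
$$\big(f(w_0\pm j)-f(w_0)\big)^2\le2\sum_{i=1}^j2^{j-i}\Delta_i^2.$$
After summing against $\nu$, the coefficient of $\Delta_i^2$ is at most $2\nu(w_0\pm i)/(1-2/e)\le8\nu(w_0\pm i)$. Both endpoints of that increment have mass at least $\nu(w_0\pm i)$. Hence $\mathbb E_\nu(f-f(w_0))^2\le8\mathcal E$.

The density of $\mu'$ relative to $\nu$ is $\bar f(w)^2=(1-p)g(w)+pg(w+1)$. So $\bar f(w)$ lies between $f(w)$ and $f(w+1)$, and
$$H^2(\mu',\nu)=2(1-\mathbb E_\nu\bar f)\le2\,\mathrm{Var}_\nu\bar f\le2(2\mathcal E+16\mathcal E)=36\mathcal E.$$

(b) Under the product law, $\bar W=(s^2W+z)/(1+s^2)$ has law $\mathcal N(u,s^2/(1+s^2))$. It is independent of $z-W\sim\mathcal N(0,1+s^2)$. The exchange keeps $\bar W$ and resamples $z-W$, which proves invariance.

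Moreover, $W'$ is $\bar W$ plus independent $\mathcal N(0,1/(1+s^2))$ noise. Data processing and (F3) give the inequality. ∎

### B.7 Proof of Lemma B.2

First take two input strings that differ in one bit. Couple the two runs by using the same uniform variable in each exchange.

The runs always differ by one unit in exactly one place, either a bit or a register. Indeed, when that place takes part in an exchange, the two values of $W+y$ differ by one. The difference then leaves with the bit, which has conditional probability at most $\sup F'=1/4$, or it stays in the register until the next bit arrives.

For the final strings to differ, the difference must leave with a bit $m$ times before it has stayed behind $N$ times. This has probability at most
$$\binom{m+N-1}m4^{-m}\le2^{N-1-m}.$$
Any two strings are joined by at most $N$ single-bit changes, and $N2^{N-1-m}\le2^{2N-m}$. ∎

### B.8 Proof of Lemma B.3

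**A bounded unbiased estimate.** Encode the bits as signs, with mean $m=\tanh(u/2)$. Choose a smooth odd function on $[-1,1]$ that vanishes near $\pm1$ and equals $2\,\mathrm{artanh}$ on $[-\tanh(U/2),\tanh(U/2)]$. Its sine series gives
$$u=\sum_{j\ge1}\varphi_j\sin(\pi jm)\qquad(|u|\le U),$$
with coefficients decaying faster than every power of $j$. Put $\Lambda=e\sum_j|\varphi_j|$.

Draw $j$ with probability $e|\varphi_j|/\Lambda$. Set $\omega=\pi j$ and $\lambda=(1+\omega^2)/2$. Choose $\alpha$ with $\cos\alpha=1-1/\lambda$ and $\sin\alpha=\omega/\lambda$. Let $S$ be the sum of $\mathrm{Poisson}(\lambda)$ fresh signs. Then
$$\mathbb E[e^{i\alpha S}\mid j]=\exp\big(\lambda(\cos\alpha-1+im\sin\alpha)\big)=e^{-1}e^{i\omega m}.$$
Thus $V=\mathrm{sign}(\varphi_j)\sin(\alpha S)$ lies in $[-1,1]$ and has mean $v=u/\Lambda$. The number of bits it uses is drawn before any are read, and has a finite sixth moment.

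**Rejection sampling.** Fix $\tau\in(0,1]$. In one trial:

1. Draw $\zeta$ with density proportional to $e^{-\zeta^2/2+\tau|\zeta|}$.
2. Draw $h\sim\mathrm{Poisson}(2\tau|\zeta|)$ and independent copies $V_1,\dots,V_h$ of $V$.
3. Accept with probability $\prod_{i\le h}\big(1+\mathrm{sign}(\zeta)V_i\big)/2$.

Given $\zeta$, the acceptance probability is $e^{-\tau|\zeta|+\tau v\zeta}$. So the first accepted $\zeta$ has law $\mathcal N(\tau v,1)$. With $s_0=\Lambda/\tau$, the output $s_0\zeta$ has law $\mathcal N(u,s_0^2)$.

**Counting the bits in advance.** A trial with $h=0$ always accepts. Before reading any bits, draw the proposals and counts for all trials up to the first one with $h=0$. Let $N$ be the total number of bits that these trials require, and let $N^{(1)}$ be the number required by one trial. Independence of the trials and Minkowski's inequality give
$$\|N\|_{L^6}\le\frac{\|N^{(1)}\|_{L^6}}{1-\mathbb P(h>0)^{1/6}}.$$
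Also, $\|N^{(1)}\|_{L^6}$ is at most $\|h\|_{L^6}$ times the $L^6$ norm of the number of bits used by $V$. The moments of $\zeta$ are bounded uniformly in $\tau\le1$, so $\mathbb Eh^6=O(\tau)$. Taking $\tau$ small enough gives $\mathbb EN^6\le\varepsilon$. ∎
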